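# Compressed Super-Resolution from Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive point sources can be recovered from a subset of their first $N$ Fourier coefficients by a semidefinite program with an $N\times N$ Toeplitz constraint. The compressed program of Ferreira Da Costa and Chi keeps only an $M\times M$ principal submatrix. However, its guarantee requires every entry of that submatrix to be observed, which random sampling rarely allows. This letter asks how small $M$ can be when $m$ samples are drawn at random. For any fixed number of sources, at least two, and for $m$ above a power of $\log N$, we show that the optimal $\log M$ is of order $\log N/\log m$, up to a factor $\log\log N$. With $N^\alpha$ samples, for any $\alpha>0$, one submatrix of polylogarithmic size recovers all configurations of sources without any separation. For three or more sources and $\alpha<1/5$, polylogarithmic size is also necessary. With polylogarithmically many samples, the size must be superpolynomial in $m$. We apply the results to direction finding with random baselines.

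## I. Introduction

Super-resolution is the problem of locating point sources from low-frequency measurements [2]. Atomic norm minimization (ANM) solves it without a grid, and needs only a few randomly chosen samples when the sources are separated [3]. The saving in samples does not carry over to computation, since ANM involves a linear matrix inequality (LMI) whose dimension is the aperture $N$.

Several works seek a smaller LMI. For complex amplitudes, Ferreira Da Costa and Dai [4] proposed one of dimension $m+1$ for $m$ samples. Cosse [5] noted that a complete proof was missing and studied the certificates it would require. For $p$ positive sources, Ferreira Da Costa and Chi [1] built a certificate on any principal submatrix of dimension $p+1$ whose entries are all observed. A fully observed $3\times3$ submatrix requires a relation $j+j'=j''$ among the sample positions, and random positions have one with probability at most $m^3/N$. Their theorem therefore does not cover two sources when $m\ll N^{1/3}$.

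In this letter, we let the submatrix contain unobserved entries and determine how large it has to be. The answer is governed by
$$\kappa=\frac{\log N}{\log m},$$
which is roughly the number of sample positions that must be added or subtracted to reach an arbitrary lag. For fixed $p\ge2$, the smallest dimension lies between $e^{c\kappa}/2$ and $(\log N)^{Cp^2\kappa}$. To our knowledge, neither a guarantee of polylogarithmic dimension nor a lower bound growing with $N$ was known for this recovery problem.

Our work is related to sparse sums of squares on finite abelian groups [6], [7], and lags at powers of two already appear in [6]. Short additive combinations of random samples are a standard tool for learning noisy parities [8], [9] and in Bleichenbacher's attack on the hidden number problem [10]. They give approximate information there, and we use them to obtain exact certificates. Our main lower bound adapts the pseudo-moments of Grigoriev and Schoenebeck [11], [12] and the removal of variables in Sokolov's size bounds [13]. Passing from parities to integer relations requires a further step, based on the Combes–Thomas estimate [14].

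## II. Problem Formulation and Backgrounds

Consider distinct locations $\tau_k\in[0,1)$, amplitudes $c_k>0$, and the signal
$$x^\star_t=\sum_{k=1}^p c_kz_k^t,\qquad z_k=e^{\mathrm i2\pi\tau_k},\qquad 0\le t<N.$$
It is observed on $\Omega=\{0,j_1,\dots,j_m\}$, where the $j_i$ are independent and uniform on $\{0,\dots,N-1\}$. All vectors $x\in\mathbb C^N$ below have $x_0$ real and are extended by $x_{-t}=\overline{x_t}$.

For an index set $\mathcal I$, let $\mathcal T_{\mathcal I}(x)=(x_{a-b})_{a,b\in\mathcal I}$. This matrix does not change when $\mathcal I$ is translated, so we allow any set of integers of diameter less than $N$. The compressed program of [1], with a subsampling matrix, is
$$\min_x\ x_0\quad\text{s.t.}\quad x_\Omega=x^\star_\Omega,\quad \mathcal T_{\mathcal I}(x)\succeq0.\tag{C-ANM}$$
Since $0\in\Omega$, every feasible point is a solution.

The conclusion of [1] is phrased as uniqueness of the whole vector $x$. Entries outside $\Omega\cup(\mathcal I-\mathcal I)$ do not occur in the program, so we ask instead for the sources. It suffices to recover $x^\star_0,\dots,x^\star_p$, because a singular positive semidefinite Toeplitz matrix has a unique Vandermonde decomposition [15, Theorem 6.1].

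For a Laurent polynomial $f=\sum_tf_tz^t$ on the unit circle, write
$$x[f]=\sum_tf_tx_t,\qquad \|f\|_1=\sum_t|f_t|.$$
The support of $f$ is its set of exponents. We have $x^\star[f]=\sum_kc_kf(z_k)$. Moreover, $\mathcal T_{\mathcal I}(x)\succeq0$ if and only if $x[|P|^2]\ge0$ for every $P$ supported on $\mathcal I$.

A *certificate on $\mathcal I$* is a nonzero polynomial $F=\sum_i|P_i|^2$ such that each $P_i$ is supported on $\mathcal I$, $F$ is supported on $\pm\Omega$, and $F(z_k)=0$ for all $k$. This is the polynomial $1-\operatorname{Re}Q$ of [1, Lemma 1]. It is *exact* if it has no other zero on the circle. We study
$$M_p(\Omega)=\min\{|\mathcal I|:\text{every set of at most $p$ sources has an exact certificate on }\mathcal I\}.$$
Thus $\mathcal I$ may depend on the sample positions, but not on the signal. Logarithms are natural.

## III. Main Results

We work with the primal program throughout. The following lemma, proved in Appendix A, translates primal statements into statements about certificates.

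**Lemma 1 (Dual certificate).** *Let $x^\star$ have at most $p$ sources.*

1. *Suppose that $\{0,\dots,p\}\subseteq\mathcal I$ and that, for some finite $B$, every $x$ with $\mathcal T_{\mathcal I}(x)\succeq0$ satisfies $\max_{0\le t\le p}|x_t-x_t^\star|\le B\|x_\Omega-x^\star_\Omega\|_\infty$. Then there is an exact certificate on $\mathcal I$.*
2. *Suppose that (C-ANM) has a feasible point with $\mathcal T_{\mathcal I}(x)\succ0$. Then there is no certificate on $\mathcal I$, and the program determines no unobserved entry.*

Our first theorem gives one small index set that works for all signals. Its proof is in Appendix B.

**Theorem 2 (Exact reconstruction).** *There is an absolute constant $C$ such that the following holds for $N\ge C$ and $(\log N)^{Cp^2}\le m\le N$. With probability at least $1-1/N$, there is a set $\mathcal I\supseteq\{0,\dots,p\}$, depending only on $\Omega$ and $p$, with*
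$$|\mathcal I|\le(\log N)^{Cp^2\kappa}$$
*and the following property. For every $x^\star$ with at most $p$ sources and every $x$ with $\mathcal T_{\mathcal I}(x)\succeq0$,*
$$|x_t-x^\star_t|\le(\log N)^{Cp}\,\|x_\Omega-x^\star_\Omega\|_\infty\tag{1}$$
*for $0\le t\le p$ and for every power of two $t\le N/(32p)$. In particular, every solution of (C-ANM) yields the sources exactly, and $M_p(\Omega)\le(\log N)^{Cp^2\kappa}$.*

Neither a separation nor a bound on the dynamic range is required. The proof rests on samples $j$ for which every $z_k^j$ is close to $1$. Such a sample forces the error $x-x^\star$ to be nearly periodic with period $j$. Each lag of interest is the sum of one sample, where the error vanishes, and about $3\kappa$ such near-periods. The set $\mathcal I$ holds enough of these decompositions to serve all source locations. They are drawn at random from convolution powers of the sample distribution, which can be tabulated once by the fast Fourier transform.

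The exponential dependence on $\kappa$ cannot be avoided, even for two sources at a typical distance. The proof is in Appendix C.

**Theorem 3 (Limit of compression).** *Let $N$ be large and $\log N\le m\le N$. With probability at least $1-N^{-1/2}$, every index set $\mathcal I$ has an exceptional set $\mathcal E\subseteq[0,1)$ of measure at most*
$$\frac1m+2|\mathcal I|^2e^{-\kappa/1000}$$
*with the following property. If two of the sources satisfy $\tau_1-\tau_2\bmod1\notin\mathcal E$, then (C-ANM) has a feasible point with $\mathcal T_{\mathcal I}(x)\succ0$. In particular, $M_p(\Omega)\ge\frac12e^{\kappa/2000}$ for every $p\ge2$.*

When $m$ is a power of $N$, this lower bound is a constant, and one might hope for a dimension depending only on $p$, as in [1]. The next theorem, proved in Appendix D, rules this out for small powers. It applies even if $\mathcal I$ is chosen with knowledge of the sources.

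**Theorem 4 (No bounded dimension).** *Fix $p\ge3$ and $\alpha<(p-2)/(2p-1)$, and let $m\le N^\alpha$. With probability tending to one as $N\to\infty$, almost every $(\tau_1,\dots,\tau_p)$ has no certificate on any set of at most $(\log N)^{1/7}$ indices.*

**Example 5 (Three regimes).** For fixed $p\ge2$, the following hold with probability tending to one.

| Samples $m$ | Smallest dimension $M_p$ |
|---|---|
| $N^\alpha$, $0<\alpha\le1$ | at most $(\log N)^{O(1)}$, and $(\log N)^{\Theta(1)}$ if $p\ge3$ and $\alpha<1/5$ |
| $\exp((\log N)^\beta)$, $0<\beta<1$ | $\exp((\log N)^{1-\beta+o(1)})$ |
| $(\log N)^A$, $A\ge Cp^2$ | between $N^{c/(A\log\log N)}$ and $N^{Cp^2/A}$, with $c>0$ absolute |

In the second row, the LMI can be made smaller than the number of samples if $\beta>1/2$, and it must be superpolynomially larger if $\beta<1/2$. In the latter case the choice $\mathcal I=\Omega$, which is the positive analogue of the proposal in [4], fails for most pairs of sources.

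## IV. Application: Direction Finding with Random Baselines

Consider an interferometer that correlates only $m$ prescribed pairs of antennas, with random spacings $j_1,\dots,j_m$. It observes $p$ incoherent sources of powers $c_k$ in spatially white noise of variance $\sigma^2$.

### A. Exact Recovery with Infinite Snapshots

A pair at spacing $j\ne0$ measures $x^\star_j$, while a single antenna measures $x_0^\star+\sigma^2$.

**Corollary 6 (Unknown noise level).** *With the set $\mathcal I$ of Theorem 2, the sources are recovered exactly even if the constraint at lag $0$ is removed from (C-ANM).*

Indeed, let $F$ be a certificate. Its constant coefficient $F_0$ is positive, and every feasible $x$ satisfies $0\le x[F]=F_0(x_0-x_0^\star)$. Every minimizer therefore has $x_0=x_0^\star$, and Theorem 2 applies.

### B. Recovery under a Finite Number of Snapshots

Suppose that $\sigma^2$ is known and that there are $L\ge\log m$ independent circular Gaussian snapshots. Let $y_\Omega$ collect the empirical correlations, with $\sigma^2$ subtracted at lag $0$. By Bernstein's inequality and a union bound, with probability at least $1-1/m$,
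$$\|y_\Omega-x^\star_\Omega\|_\infty\le\zeta:=C'(x_0^\star+\sigma^2)\sqrt{(\log m)/L},$$
where $C'$ is absolute. Minimize $\|x_\Omega-y_\Omega\|_\infty$ subject to $\mathcal T_{\mathcal I}(x)\succeq0$. Any minimizer is within $2\zeta$ of $x^\star$ on $\Omega$, so its error at the lags in (1) is at most $2(\log N)^{Cp}\zeta$. For fixed $p$ and signal-to-noise ratio, polylogarithmically many snapshots therefore give a small relative error at these lags.

## V. Conclusions

We determined the logarithm of the smallest compressed LMI for random samples up to a factor $\log\log N$, and up to a constant for $p\ge3$ and $m=N^\alpha$ with $\alpha<1/5$. The constants are large, so the results describe asymptotic behavior and do not yet give a practical design. The remaining gap is open. So is the extension of the lower bounds from principal submatrices to dense compression matrices.

## Appendix

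### A. Proof of Lemma 1

For the first part, let $A=\prod_k(z-z_k)$ and $\mathcal C=\{x:\mathcal T_{\mathcal I}(x)\succeq0\}$. Let $\mathcal F$ be the compact convex set of real-valued polynomials $F$ supported on $\pm\Omega$ with $\|F\|_1\le4^pB$. For $x\in\mathcal C$, the hypothesis gives
$$x[|A|^2]=(x-x^\star)[|A|^2]\le\max_{F\in\mathcal F}\,(x-x^\star)[F].$$
Both sides are affine in each of $x$ and $F$ before the maximum is taken. By the minimax theorem [16], a single $F\in\mathcal F$ satisfies $x[F-|A|^2]\ge x^\star[F]$ for all $x\in\mathcal C$. As $\mathcal C$ is a cone, $x^\star[F]\le0$ and $x[F-|A|^2]\ge0$ on $\mathcal C$.

The cone of sums of squares on $\mathcal I$ is closed, because the constant coefficient is the trace of the Gram matrix. Its dual is $\mathcal C$, so $F-|A|^2$ belongs to it. Hence $F$ is a sum of squares on $\mathcal I$ and $F\ge|A|^2$. Finally, $\sum_kc_kF(z_k)\le0$ forces $F(z_k)=0$ for all $k$.

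For the second part, a certificate would give $0<x[F]=x^\star[F]=0$. Also, every small perturbation of the unobserved entries of $x$ remains feasible. ∎

### B. Proof of Theorem 2

Write $\lambda=\log N$ and $h=x-x^\star$. If there are fewer than $p$ sources, repeat one in the list $z_1,\dots,z_p$. The constants $C_1,C_2,C_3$ below are absolute, and $C$ is chosen large in terms of them. The hypothesis on $m$ gives $p\le\sqrt\lambda$ and $s:=\lceil3\kappa\rceil\le\lambda$.

If $f$ and $g$ are supported on $\mathcal I$ and vanish at the sources, then $h[f\bar g]=x[f\bar g]$. The Cauchy–Schwarz inequality therefore gives
$$h[|f|^2]\ge0,\qquad |h[f\bar g]|^2\le h[|f|^2]\,h[|g|^2].\tag{2}$$

Let $\mathcal D$ consist of $0$ and the numbers $\pm2^r$, $r\ge0$, of modulus at most $N/(32p)$. Let $\mathcal D_q$ be the set of sums of $q$ elements of $\mathcal D$, so that $|\mathcal D_q|\le(3\lambda)^q$ and $\mathcal D_{2p}\subseteq[-N/16,N/16]$. Put
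$$\delta=\max_{t\in\mathcal D_{2p}}|h_t|,\qquad \zeta=\|h_\Omega\|_\infty,$$
and fix the parameters
$$K=(5\lambda)^{2p},\quad U=\lceil14sK\rceil,\quad R=3\cdot2^pU^2,\quad \epsilon=\frac1{32psR}\ge\lambda^{-C_1p}.$$

Every integer $t$ with $|t|\le N/4$ is a sum $d_1+\dots+d_n$ of $n\le16p+\log_2N\le2\lambda$ elements of $\mathcal D$ with the sign of $t$. Fix one such sum, and let $\Pi(t)$ be the set of its partial sums $0=t_0,\dots,t_n=t$.

**Lemma 7 (Extrapolation).** *If $\Pi(t)+\mathcal D_p\subseteq\mathcal I$, then $|h_t|\le K\delta$.*

*Proof.* For $|\omega|=1$ and $i\le n$, telescoping gives
$$z^{t_i}=\omega^{t_i}+\sum_{r=1}^i\omega^{t_i-t_r}\,z^{t_{r-1}}\,(z^{d_r}-\omega^{d_r}).$$
Apply this to $z^t$, then to the resulting monomials $z^{t_{r-1}}$, and so on, taking $\omega=z_1,\dots,z_p,z_1,\dots,z_p$ in turn. This expresses $z^t$ as a combination, with unimodular coefficients, of two kinds of terms.

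- For each $0\le q<2p$, there are at most $n^q$ products of $q$ binomials. Each is supported on $\mathcal D_{2p}$ and contributes at most $2^q\delta$ to $|h_t|$.
- There are at most $n^{2p}$ terms $z^afg$, where $a\in\Pi(t)$ and both $f$ and $g$ have the form $\prod_{k=1}^p(z^{e_k}-z_k^{e_k})$ with $e_k\in\mathcal D$.

For a term of the second kind, $z^af$ and $\bar g$ are supported on $\mathcal I$ and vanish at the sources. The polynomials $|f|^2$ and $|g|^2$ are supported on $\mathcal D_{2p}$ and have norm at most $4^p$. By (2), the term contributes at most $4^p\delta$. In total, $|h_t|\le\sum_{q=0}^{2p}(2n)^q\delta\le K\delta$. ∎

For integers $a$ and $j$, let $W(a,j)=\{0,a\}+\{qj:|q|\le2pR\}$.

**Lemma 8 (Near-periods).** *Let $j\in\pm\Omega$ satisfy $|z_k^j-1|\le1/R$ for all $k$. If $W(a,j)\subseteq\mathcal I$ and $|h_t|\le E$ on $W(a,j)$, then*
$$|h_{a+j}-h_a|\le 7E/U+2U\zeta.$$

*Proof.* Put $w=z^j$ and $w_k=z_k^j$, and define
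$$A_k=\frac1R\sum_{q=0}^{R-1}(w/w_k)^q,\qquad f=(w-1)\prod_{k=1}^p(1-A_k).$$
The polynomial $f$ vanishes at the sources and has degree at most $pR$ in $w$. We have $\|A_k\|_1\le1$ and $\|(w-w_k)A_k\|_1\le2/R$, so $\|(w-1)A_k\|_1\le3/R$. The identity $1-\prod_k(1-A_k)=\sum_kA_k\prod_{i<k}(1-A_i)$ gives $\|f-(w-1)\|_1\le3\cdot2^p/R=U^{-2}$. Therefore
$$\big\||f|^2-|w-1|^2\big\|_1\le5U^{-2}.\tag{3}$$
Since $h[|w-1|^2]=2h_0-h_j-h_{-j}$, it follows that $h[|f|^2]\le4\zeta+5EU^{-2}$.

Let $b=a+qj$ with $1\le q\le U$. Both $z^bf$ and $f$ are supported on $W(a,j)$, so (2) gives $|h[z^b|f|^2]|\le h[|f|^2]$. Using (3) again,
$$|h_{b+j}-2h_b+h_{b-j}|\le4\zeta+10EU^{-2}=:B.$$
The increments $\Delta_q=h_{a+(q+1)j}-h_{a+qj}$ thus satisfy $|\Delta_q-\Delta_0|\le qB$, while $|\sum_{q=0}^{U-1}\Delta_q|\le2E$. Hence $|\Delta_0|\le2E/U+UB/2$, which is the claim. ∎

Let $\|\cdot\|_{\mathbb T}$ denote the distance to the nearest integer. The next proof uses the standard pigeonhole bound for Bohr sets [17].

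**Lemma 9 (Short decompositions).** *With probability at least $1-1/N$, each $t\in\mathcal D_{2p}$ has a list of at most $\lambda^{C_3p^2s}$ decompositions*
$$t=u_0+u_1+\dots+u_s,\qquad u_i\in\pm\Omega,\qquad |u_1|,\dots,|u_s|\le\epsilon N,$$
*with the following property. For every $(\tau_1,\dots,\tau_p)$, some decomposition in the list has $\|u_i\tau_k\|_{\mathbb T}\le2\epsilon$ for all $i\ge1$ and all $k$.*

*Proof.* Let $\nu$ be the empirical distribution of the $2m$ numbers $\pm j_i$, and let $\mu$ equal $1/(2N)$ on $(-N,N)\cap\mathbb Z$ and zero elsewhere. Write $\hat\nu(\theta)=\sum_j\nu(j)e^{-\mathrm i2\pi j\theta}$. Then $\mathbb E\hat\nu=\hat\mu+1/(2N)$, and both transforms are $2\pi N$-Lipschitz. Hoeffding's inequality on a grid of $N^2$ points shows that, with probability at least $1-1/N$,
$$\sup_\theta|\hat\nu(\theta)-\hat\mu(\theta)|\le\gamma:=4\sqrt{\lambda/m}.\tag{4}$$
This is the only property of $\Omega$ that we use.

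Fix $t$ and $(\tau_1,\dots,\tau_p)$. With $\phi(y)=\max(1-|y|,0)$, define
$$\beta(j)=\phi\Big(\frac j{\epsilon N}\Big)\prod_{k=1}^p\phi\Big(\frac{\|j\tau_k\|_{\mathbb T}}\epsilon\Big).$$
This is a product of positive definite functions on $\mathbb Z$ with $\beta(0)=1$. So $\hat\beta\ge0$ and $\int_0^1\hat\beta=1$.

Divide the $p$-torus into $(2/\epsilon)^p$ cubes of side $\epsilon/2$. At least $(\epsilon/2)^{p+1}N$ integers $j\in[0,\epsilon N/2]$ have $(j\tau_k)_k$ in a common cube, and $\beta\ge2^{-p-1}$ at their differences. Hence
$$\sum_j\beta(j)^2\ge2N\rho,\qquad \rho:=\tfrac12(\epsilon/8)^{p+1}\ge\lambda^{-C_2p^2}.$$
Put $g=\hat\beta/(2N)$. Jensen's inequality for the probability density $2Ng$ gives
$$2N\int g^{s+1}\ge\Big(2N\int g^2\Big)^s\ge\rho^s.$$

Consider the weighted count
$$Z=\sum_{u_0+\dots+u_s=t}\beta(u_0-t)\nu(u_0)\prod_{i=1}^s\beta(u_i)\nu(u_i).$$
By Fourier inversion, $Z$ is the integral of a product of $s+1$ factors. Of these, $s$ equal $\widehat{\beta\nu}$, and the last is $e^{\mathrm i2\pi t\theta}$ times the transform of $\beta(\cdot-t)\nu$. With $\mu$ in place of $\nu$, each factor would equal $g$. By (4) and $\int|\hat\beta|=1$, each is therefore within $\gamma$ of $g$, and
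$$Z\ge\int\big(2g^{s+1}-(g+\gamma)^{s+1}\big).$$

For $y\ge0$, separating the cases $y\ge3(s+1)\gamma$ and $y<3(s+1)\gamma$ shows that
$$(y+\gamma)^{s+1}\le\tfrac32y^{s+1}+(7s\gamma)^{s+1}.$$
For $C$ large we have $7s\gamma\le\rho m^{-1/3}/8$. Since $m^{s/3}\ge N$, this gives $(7s\gamma)^{s+1}\le\rho^s/(8N)$, and so $Z\ge\rho^s/(8N)$. The same inequality, with $|\hat\mu|\le1$ and $\int|\hat\mu|^2\le1/(2N)$, gives
$$\nu^{*(s+1)}(t)\le\int(|\hat\mu|+\gamma)^{s+1}\le\frac1N.$$

Draw $(u_0,\dots,u_s)$ from $\nu^{\otimes(s+1)}$ conditioned on the sum being $t$. This law does not depend on the sources. As $0\le\beta\le1$, with probability at least $\rho^s/8$ the draw has $|u_i|\le\epsilon N$ and $\|u_i\tau_k\|_{\mathbb T}\le\epsilon$ for all $i\ge1$ and all $k$.

Make $\lceil16(p+1)\lambda\rho^{-s}\rceil$ independent draws for each $t$, and discard those violating the bound on $|u_i|$. By a union bound, with probability at least $1-N^{-p-1}$ the lists contain such a draw for every $t$ and each of the $N^p$ tuples with $\tau_k\in N^{-1}\mathbb Z$. Rounding an arbitrary tuple to this grid changes $u_i\tau_k$ by at most $\epsilon$. ∎

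*Construction of $\mathcal I$.* Let $\mathcal W$ be the union of the sets $W(u_0+\dots+u_{i-1},u_i)$ over $1\le i\le s$ and all listed decompositions. Its elements have modulus at most $N/16+s\epsilon N+2pR\epsilon N\le N/4$. Set
$$\mathcal I=\bigcup_{t\in\mathcal W}\big(\Pi(t)+\mathcal D_p\big).$$
This set contains $\mathcal W$ and $\{0,\dots,p\}$, and its diameter is at most $9N/16$. Since $s\le4\kappa$,
$$|\mathcal I|\le(3\lambda)^{2p}\cdot\lambda^{C_3p^2s}\cdot2s(4pR+1)\cdot(2\lambda+1)(3\lambda)^p\le\lambda^{Cp^2\kappa}.$$

*Contraction.* Lemma 7 gives $|h_t|\le K\delta$ on $\mathcal W$. Choose $t\in\mathcal D_{2p}$ with $|h_t|=\delta$, and take the decomposition that Lemma 9 provides for the true sources. It has $|z_k^{u_i}-1|\le4\pi\epsilon\le1/R$ for $i\ge1$. Starting from $|h_{u_0}|\le\zeta$ and applying Lemma 8 $s$ times,
$$\delta\le\zeta+s\Big(\frac{7K\delta}U+2U\zeta\Big)\le\frac\delta2+3sU\zeta.$$
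Hence $\delta\le6sU\zeta\le\lambda^{Cp}\zeta$. All the lags in (1) belong to $\mathcal D_{2p}$, and Lemma 1 gives the bound on $M_p$. ∎

### C. Proof of Theorem 3

It suffices to treat two sources at $\pm\Delta/2$ with amplitudes $1/2$, so that $x_t^\star=\cos(\pi t\Delta)$. Any signal with two sources at distance $\Delta$ is a modulated positive multiple of this one plus further nonnegative sources, and these operations preserve strict feasibility.

Let $M=|\mathcal I|\le N\le e^m$, and put
$$s=\lfloor\kappa/64\rfloor,\qquad H=m^6,\qquad \xi=1/(8m^4).$$
If $s=0$, the bound on the measure exceeds one and there is nothing to prove, so assume $s\ge1$.

A *word* is a vector $w\in\mathbb Z^m$, and its *value* is $\sum_iw_ij_i$. Let $\mathcal S(a,b)$ be the set of words with at most $a$ nonzero entries, each of modulus at most $b$. The set $\mathcal S(4s,6H)$ has at most $(12Hm+1)^{4s}\le m^{32s}\le\sqrt N$ elements. Each nonzero word has value zero with probability at most $1/N$. So, with probability at least $1-N^{-1/2}$,
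$$\text{no nonzero word of }\mathcal S(4s,6H)\text{ has value }0.\tag{5}$$
We assume (5) from now on.

*a) Removing long words.* Call a word *long* if it lies in $\mathcal S(2s,3H)$, has more than $s$ nonzero entries, and has its value in $\mathcal I-\mathcal I$. By (5), there are at most $M^2$ long words.

Let $\eta_i=\sin^2(\pi j_i\Delta)$. Form a random set $\mathcal R\subseteq\{1,\dots,m\}$ by deleting each $i$ independently with probability $\eta_i/8$. Call $\mathcal R$ *good* if it contains the support of no long word. For a long word $w$, expanding the product and using (5) gives
$$\int_0^1\Pr(\operatorname{supp}w\subseteq\mathcal R)\,d\Delta=\int_0^1\prod_{i\in\operatorname{supp}w}\frac{15+\cos2\pi j_i\Delta}{16}\,d\Delta=\Big(\frac{15}{16}\Big)^{|\operatorname{supp}w|}\le e^{-\kappa/1000}.$$
By Markov's inequality, $\Pr(\mathcal R\text{ is good})\ge1/2$ outside a set of $\Delta$ of measure at most $2M^2e^{-\kappa/1000}$. Let $\mathcal E$ be this set together with the $\Delta$ for which some $\|j_i\Delta\|_{\mathbb T}<1/(2m^2)$. The latter have measure at most $1/m$.

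Fix $\Delta\notin\mathcal E$. Then $\eta_i\ge m^{-4}$ and $q_i:=\Pr(i\in\mathcal R\mid\mathcal R\text{ is good})\ge1-\eta_i/4$. Thus $r_i:=x^\star_{j_i}/q_i$ satisfies
$$|r_i|\le\frac{1-\eta_i/2}{1-\eta_i/4}\le1-\eta_i/4\le e^{-2\xi}.$$

*b) A positive definite kernel on words.* For $\theta\in[0,1]$, let $G(w)=\prod_i(\theta r_i)^{|w_i|}$, with $0^0=1$. Let $J$ be a finite set of words containing $0$, and let $G_J=(G(w-w'))_{w,w'\in J}$. We claim that $G_J$ is invertible and
$$|(G_J^{-1})_{w,0}|\le\Gamma e^{-\xi\|w\|_\infty},\qquad \Gamma=(3/\xi)^m.\tag{6}$$

If $|r|\le e^{-\xi}$, the Fourier series of $r^{|n|}$ is a Poisson kernel, bounded below by $\tanh(\xi/2)\ge\xi/3$. Any matrix of the form $G_J$ whose $m$ parameters have modulus at most $e^{-\xi}$ therefore has smallest eigenvalue at least $1/\Gamma$.

Following [14], fix a coordinate $i$ and a sign, and let $D=\operatorname{diag}(e^{\pm\xi w_i})_{w\in J}$. The symmetric part of $DG_JD^{-1}$ has entries $G(w-w')\cosh(\xi(w_i-w_i'))$. It is the average of the two matrices obtained from $G_J$ by replacing $r_i$ with $r_ie^{\xi}$ and with $r_ie^{-\xi}$. Hence $\|DG_J^{-1}D^{-1}\|\le\Gamma$. Taking the $(w,0)$ entry with the best coordinate and sign proves (6).

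*c) Transfer to $\mathcal I$.* Fix a good $\mathcal R$. Set $x^{\mathcal R}_t=G(w)$ if $t$ is the value of a word $w\in\mathcal S(s,2H)$ supported in $\mathcal R$, and $x_t^{\mathcal R}=0$ otherwise. This is well defined by (5). We show that $X=\mathcal T_{\mathcal I}(x^{\mathcal R})$ is invertible for every $\theta$.

For $b\in\mathcal I$, let $J_b$ be the set of $a\in\mathcal I$ such that $a-b$ is the value of a word $w^a\in\mathcal S(s,H)$ supported in $\mathcal R$. For $a,a'\in J_b$, the word $w^a-w^{a'}$ is not long, since $\mathcal R$ is good. It therefore lies in $\mathcal S(s,2H)$, and $X_{aa'}=G(w^a-w^{a'})$. So (6) applies to the restriction of $X$ to $J_b$.

Define a matrix $Y$ as follows: its column $b$ is column $b$ of the inverse of this restriction, extended by zeros. Then $(XY)_{ab}=\mathbf 1_{a=b}$ for $a\in J_b$.

Now let $a\notin J_b$ and $a'\in J_b$ with $X_{aa'}\neq0$. Then $a-a'$ is the value of some $v\in\mathcal S(s,2H)$ supported in $\mathcal R$. The word $v+w^{a'}\in\mathcal S(2s,3H)$ has value $a-b$ and is not long, so it has at most $s$ nonzero entries. Since $a\notin J_b$, we must have $\|v+w^{a'}\|_\infty>H$. By (6),
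$$|X_{aa'}Y_{a'b}|\le e^{-\xi\|v\|_\infty}\,\Gamma e^{-\xi\|w^{a'}\|_\infty}\le\Gamma e^{-\xi H}.$$
It follows that, for large $N$,
$$\|XY-I\|\le M^2\Gamma e^{-\xi H}\le e^{2m}(24m^4)^me^{-m^2/8}<1.$$
Thus $X$ is invertible. It is symmetric, continuous in $\theta$, and equal to $I$ at $\theta=0$. Hence $X\succ0$ at $\theta=1$.

*d) Averaging.* Take $\theta=1$ and $x=\mathbb E[x^{\mathcal R}\mid\mathcal R\text{ is good}]$. Then $\mathcal T_{\mathcal I}(x)\succ0$, $x_0=1$, and $x_{j_i}=q_ir_i=x^\star_{j_i}$ for all $i$.

Finally, if $M<\frac12e^{\kappa/2000}$, then $\mathcal E$ has measure less than one. Lemma 1 then gives the bound on $M_p$. ∎

### D. Proof of Theorem 4

Put $\alpha'=(p-2)/(2p-1)$, $M=\lfloor(\log N)^{1/7}\rfloor$ and $B=2^{M^2}$. For a set $A\subseteq\Omega\setminus\{0\}$ with $|A|\le M^2$, let $\mathcal K(A)\subseteq\mathbb R^A$ be the span of the integer vectors $w$ with $\|w\|_\infty\le B$ and $\sum_{j\in A}w_jj=0$.

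*a) Random samples have few relations.* With probability tending to one,
$$\dim\big(\mathcal K(A)\cap\mathbb R^{A'}\big)<\alpha'|A'|\quad\text{for all such $A$ and all nonempty }A'\subseteq A.\tag{7}$$
To see this, let $n=|A'|$ and list the elements of $A'$ first. The subspace in (7) is described by at most $M^2$ integer vectors of length $M^2$ with entries bounded by $B$. It thus belongs to a deterministic family of at most $(2B+1)^{M^4}=N^{o(1)}$ subspaces of $\mathbb R^n$. It is also orthogonal to a vector of $n$ distinct samples. For a fixed subspace of dimension at least $\alpha'n$ and fixed sample indices, this has probability at most $N^{-\alpha'n}$. The union bound is $N^{o(1)}\sum_{n\ge1}N^{(\alpha-\alpha')n}=o(1)$.

*b) A certificate produces relations.* Let $F=\sum_i|P_i|^2$ be a certificate on $\mathcal I$ with $|\mathcal I|\le M$. Let $A$ be the set of its positive exponents, which is nonempty. We claim that
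$$\big(\operatorname{Im}(F_j\omega_{k,j})\big)_{j\in A}\in\mathcal K(A),\qquad k=1,\dots,p,\tag{8}$$
where $\omega_{k,j}=z_k^j$.

Let $S_{ab}=\sum_iP_{i,a}\overline{P_{i,b}}$, where $P_{i,a}$ are the coefficients of $P_i$. Every $P_i$ vanishes at $z_k$, so the antisymmetric array $\varphi_{ab}=\operatorname{Im}(S_{ab}z_k^{a-b})$ has zero row sums. Its total over the pairs with $a-b=t>0$ is $\operatorname{Im}(F_tz_k^t)$, which vanishes for $t\notin A$.

These vanishing conditions form a linear system in the unknowns $\varphi_{ab}$, $a>b$. Each unknown occurs at most three times, with coefficient $\pm1$. By Cramer's rule and Hadamard's inequality, the solution space is spanned by integer arrays with entries bounded by $3^{M^2/4}$. The totals of each such array are bounded by $M3^{M^2/4}\le B$. They form a relation on $A$, since zero row sums imply $\sum_{a>b}(a-b)\varphi_{ab}=0$. This proves (8).

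*c) Passing to a larger torus.* Suppose that (7) holds and that the configurations with a certificate on at most $M$ indices have positive measure. Then, for some fixed $A$, the real linear system (8) has a nonzero solution $(F_j)_{j\in A}$ for a set of $(\tau_1,\dots,\tau_p)$ of positive measure.

Treat $F_j$ and $\overline{F_j}$ as independent unknowns, which preserves the rank. The minors of order $2|A|$ are then Laurent polynomials in the $\omega_{k,j}$ with exponents in $\{0,\pm1\}$. After the substitution $\omega_{k,j}=z_k^j$, they vanish on a set of positive measure, hence identically.

Two monomials merge under this substitution only if, for each $k$, their exponent vectors differ by an element of $\mathcal K(A)$. They therefore also agree on $T^p$, where $T=\exp(\mathrm i\mathcal K(A)^\perp)$ is a closed subtorus. So the minors vanish on $T^p$, and (8) has a nonzero solution for every $(\omega_1,\dots,\omega_p)\in T^p$.

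*d) Counting dimensions.* All sets in this step are semialgebraic, and we use that semialgebraic maps do not increase dimension [18]. For some nonempty $A'\subseteq A$, the tuples admitting a solution with support exactly $A'$ contain a nonempty open subset of $T^p$. Let $n=|A'|$, $\mathcal K'=\mathcal K(A)\cap\mathbb R^{A'}$ and $r=\dim\mathcal K'$.

The restriction of $\mathcal K(A)^\perp$ to $A'$ is the orthogonal complement of $\mathcal K'$ in $\mathbb R^{A'}$. The ratios $\omega_{k,j}/\omega_{1,j}$, for $k\ge2$ and $j\in A'$, therefore fill a set of dimension $(p-1)(n-r)$.

On the other hand, the $n$ moduli $|F_j|$ and the $p$ vectors (8), which lie in $\mathcal K'$, determine the imaginary parts of the unit numbers $F_j\omega_{k,j}/|F_j|$. They thus determine the ratios up to finitely many choices. Hence $(p-1)(n-r)\le n+pr$, that is, $r\ge\alpha'n$. This contradicts (7). ∎
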